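# A short proof of asymptotic normality for recursive kernel estimators on random fields

Claude

*Autonomous unpublished manuscript*

**Abstract:** El Machkouri and Reding (2021) established a central limit theorem for recursive kernel estimators built from a strongly mixing or physically dependent random field. We prove it by comparing the characteristic function of the estimator directly with that of the independent case. Under their assumptions on weights, moments, joint densities and dependence coefficients, their growth condition on the bandwidth is reduced to $nh_n^N\to\infty$. We make explicit three conditions that their proof uses but their statement omits: continuity of the density at the point of estimation, a bound on the mean of the kernel and, under physical dependence, a Lipschitz condition on the regression model. Examples show that none of the three can be deleted.

**MSC2020 subject classifications:** 60F05, 60G60, 62G07, 62G08, 62G20.

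**Keywords and phrases:** Recursive estimator, asymptotic normality, random fields, strong mixing, physical dependence measure, characteristic function.

## 1. Introduction

Confidence intervals for a density or a regression function are commonly derived from the asymptotic normality of a kernel estimator, a subject which goes back to Parzen [15]. When data arrive one at a time, it is convenient to give each observation its own weight and bandwidth, so that the estimator can be updated at little cost. Hall and Patil [12] introduced a general class of such recursive estimators. Their asymptotic normality for time series was studied by Aboubacar and El Machkouri [1]. El Machkouri and Reding [9] treated random fields, following earlier work on the non-recursive estimator [7, 8].

The proof in [9], the only one we know for their theorem, uses Lindeberg's method. It requires a second order expansion with several remainder terms and truncations. Under physical dependence it also requires an approximation by $m$-dependent fields, controlled by Burkholder's inequality. We avoid these steps by showing that the characteristic function asymptotically factorizes. Neighbouring sites contribute little because two observations rarely both fall near the point of estimation. Distant sites are handled by one covariance inequality for each kind of dependence.

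The tools are known. Comparison with the product of the marginal characteristic functions is familiar from Newman's work on association [14]. Our inequality (4.2) underlies Lemma 3 of Bardet, Doukhan, Lang and Ragache [2], who applied it to kernel density estimation for weakly dependent time series; see Gómez-García [11] for random fields. Telescoping in order of distance is the device of Dedecker [4], also used in [9]. Separating near and far pairs is classical in variance computations (see Masry [13]). Lemma 3 below is a covariance form of the Efron–Stein inequality [6], proved with the martingale projections used in [10, 17]. Our contribution is to combine these tools so that they reach the summability conditions of [9].

Let $X=(X_k)_{k\in\mathbb Z^d}$ be a stationary $\mathbb R^N$-valued field with marginal density $f$, and write $|k|=\max_i|k_i|$. Its strong mixing coefficient $\alpha(n)=\alpha_{1,\infty}(n)$ is the supremum of $|\mathbb P(A\cap B)-\mathbb P(A)\mathbb P(B)|$ over
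$$k\in\mathbb Z^d,\qquad A\in\sigma(X_k),\qquad B\in\sigma(X_u;\ |u-k|\ge n).$$
We also consider square integrable fields of the form
$$X_k=G(\varepsilon_{k-u};\ u\in\mathbb Z^d),\tag{1.1}$$
where the $\varepsilon_u$ are i.i.d. If $U$ is a function of $\varepsilon$, then $U^{(u)}$ denotes the variable obtained on replacing $\varepsilon_u$ by an independent copy. The physical dependence measure of Wu [17] is $\delta_k=\|X_k-X_k^{(0)}\|_2$.

## 2. Main results

Let $s_1,s_2,\dots$ be distinct sites of $\mathbb Z^d$. Let $(w_n)$ and $(h_n)$ be positive nonincreasing sequences such that $h_n\to0$ and $(w_nh_n^{-N})$ is nondecreasing. Let $K\ge0$ be a bounded Lipschitz function on $\mathbb R^N$ with integral one which tends to zero at infinity. The responses are $Y_k=R(X_k,\eta_k)$, where the $\eta_k$ are i.i.d. and independent of $X$.

Fix $x\in\mathbb R^N$ and a measurable $\Phi:\mathbb R\to\mathbb R$, and set
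$$v_j=h_j^N,\qquad W_n=\sum_{j=1}^nw_j,\qquad K_j(u)=K\Big(\frac{x-u}{h_j}\Big),\qquad V_j=\Phi(Y_{s_j})K_j(X_{s_j}).$$
The estimator is
$$f_{n,\Phi}(x)=\frac1{W_n}\sum_{j=1}^n\frac{w_j}{v_j}V_j .$$

We write $A\lesssim B$ if $A\le CB$ with a constant $C$ independent of $n$ and of the indices involved. Given $\theta>0$, put $p=\infty$ if $\Phi$ is bounded and $p=2+\theta$ otherwise. Put also
$$\nu=1-\frac2p,\qquad \lambda=\frac12+\frac\nu N .$$
Our assumptions are the following.

**(H1)** $\dfrac{W_n}{nw_n}\to\beta_{0,1}$ and $\dfrac{v_n}{nw_n^2}\displaystyle\sum_{j\le n}\frac{w_j^2}{v_j}\to\beta_{-N,2}$, both limits being positive and finite.

**(H2)** We have $nv_n\to\infty$. For some $\theta>0$, $\mathbb E|\Phi(Y_0)|^{2+\theta}<\infty$ and $\mathbb E[|\Phi(Y_0)|^{2+\theta}K_n(X_0)]\lesssim v_n$. For some $\tau\in\,]1-\nu,1]$, $v_n^{1-\tau}\sum_{j\le n}w_j^2\lesssim nw_n^2$. With $\kappa=\nu+\tau-1$, either

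- (i) $\sum_k|k|^{d\nu/\kappa}\alpha(|k|)^\nu<\infty$, or
- (ii) $X$ has the form (1.1) and $\sum_k|k|^{d(1+\lambda/\kappa)}\delta_k^\nu<\infty$.

**(H3)** The function $q(u)=\mathbb E[\Phi(Y_0)^2\mid X_0=u]$ is continuous at $x$. For $k\ne0$, the pair $(X_0,X_k)$ has a density $f_{0,k}$, and $|f_{0,k}(u,u')-f(u)f(u')|$ is bounded uniformly in $k,u,u'$.

**(H4)**

- (i) $f$ is continuous at $x$.
- (ii) $\mathbb E K_n(X_0)\lesssim v_n$.
- (iii) In case (H2)(ii) only, $\|\Phi(R(u,\eta_0))-\Phi(R(u',\eta_0))\|_2\lesssim\|u-u'\|$ for all $u,u'$.

Denote $\beta=\beta_{-N,2}/\beta_{0,1}^2$ and $\sigma^2=\beta\,q(x)f(x)\int K^2$.

**Theorem 1.** *Under (H1)–(H4),*
$$S_n:=\sqrt{nh_n^N}\,\big(f_{n,\Phi}(x)-\mathbb Ef_{n,\Phi}(x)\big)\xrightarrow[n\to\infty]{\text{Law}}\mathcal N(0,\sigma^2).\tag{2.1}$$

Assumptions (H1)–(H3) follow from those of [9, Theorem 1]. There, $nv_n^{1+e}\to\infty$ is required for an explicit $e>0$. Also, our $\nu$ is their $\nu_2(\theta)$, and they use $\nu_4(\theta)+\tau-1$ in place of $\kappa$, where $\nu_4(\theta)\le\nu$. Their summability exponents are therefore at least as large as ours.

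Assumption (H4) is not printed in [9, Theorem 1], but the proof given there uses all of it. Part (i) enters through Parzen's theorem in their Lemma 2. Part (ii) is invoked in the proof of their Lemma 3, and is automatic when $f$ is bounded. Part (iii) follows from the finiteness of the constant $C(2,\theta)$ in their Proposition 3. Thus Theorem 1 contains the theorem that [9] proves.

The next two propositions, which play no part in the proof of Theorem 1, show that (H4) can be relaxed but not omitted.

**Proposition 1.** *In Theorem 1, (H4)(iii) may be replaced by the weaker condition that $r(u)=\mathbb E\,\Phi(R(u,\eta_0))$ is Lipschitz on $\mathbb R^N$.*

**Proposition 2.** *For each part of (H4), there is a model which satisfies the other two parts and all the printed assumptions of [9, Theorem 1], and for which (2.1) fails.*

## 3. Preliminary lemmas

Throughout this section the assumptions of Theorem 1 are in force. For $j\le n$, define
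$$c_j=\frac{\sqrt{nv_n}\,w_j}{W_nv_j},\qquad a_j=c_j\sqrt{v_j},\qquad \xi_j=c_jV_j ,$$
so that $S_n=\sum_{j\le n}(\xi_j-\mathbb E\xi_j)$. The dependence on $n$ is left implicit.

**Lemma 1.** *We have $c_j\le(nv_n)^{-1/2}$, $\ \sum_ja_j^2\to\beta$ and $\sum_ja_j^2v_j^\nu\lesssim v_n^\kappa$.*

*Proof.* The first claim follows from $w_j/v_j\le w_n/v_n$ and $W_n\ge nw_n$. The second follows from (H1). Since $v_j^{\nu-1}\le v_n^{\nu-1}$, the last sum is at most $v_n^\nu(nw_n^2)^{-1}\sum_jw_j^2$, which is $\lesssim v_n^\kappa$ by (H2). □

**Lemma 2.** *For $1\le\gamma\le2+\theta$ and $j\ne l$,*
$$\mathbb E|V_j|^\gamma\lesssim v_j,\qquad \|V_j\|_p\lesssim v_j^{(1-\nu)/2},\tag{3.1}$$
$$\mathbb E|V_jV_l|+\mathbb E|V_j|\,\mathbb E|V_l|\lesssim(v_jv_l)^{(1+\nu)/2}.\tag{3.2}$$
*Moreover, $v_j^{-1}\operatorname{Var}V_j\to q(x)f(x)\int K^2$.*

*Proof.* Since $|y|^\gamma\le1+|y|^{2+\theta}$, (H2) and (H4)(ii) give $\mathbb E[|\Phi(Y_0)|^\gamma K_j(X_0)]\lesssim v_j$. As $K$ is bounded, (3.1) follows.

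The variable $M_j=|\Phi(Y_{s_j})|K_j(X_{s_j})^{1/p}$, understood as $|\Phi(Y_{s_j})|$ when $p=\infty$, satisfies $\|M_j\|_p\lesssim v_j^{1/p}$. By (H3) and (H4)(ii), $P=K_j(X_{s_j})K_l(X_{s_l})$ satisfies $\mathbb EP\lesssim v_jv_l$. Now $|V_jV_l|=M_jM_lP^{1-1/p}\lesssim M_jM_lP^\nu$, so Hölder's inequality yields
$$\mathbb E|V_jV_l|\lesssim\|M_j\|_p\|M_l\|_p(\mathbb EP)^\nu\lesssim(v_jv_l)^{1/p+\nu}=(v_jv_l)^{(1+\nu)/2}.$$
Together with $\mathbb E|V_j|\lesssim v_j\le v_1$, this gives (3.2).

For the last claim we use Bochner's argument, as in [15]. Choose $\rho>0$ such that $qf$ is bounded on the ball of radius $\rho$ about $x$. Then
$$v_j^{-1}\mathbb EV_j^2=\int_{\|y\|\le\rho/h_j}(qf)(x-h_jy)K(y)^2\,dy+\int_{\|y\|>\rho/h_j}(qf)(x-h_jy)K(y)^2\,dy .\tag{3.3}$$
The first integral tends to $q(x)f(x)\int K^2$ by dominated convergence. The second is at most $v_j^{-1}\mathbb E[\Phi(Y_0)^2K_j(X_0)]\sup_{\|y\|>\rho/h_j}K(y)$, which tends to zero. Finally, $v_j^{-1}(\mathbb EV_j)^2\lesssim v_j\to0$. □

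For complex random variables we write $\operatorname{Cov}(U,V)=\mathbb E[UV]-\mathbb EU\,\mathbb EV$.

**Lemma 3.** *If $U$ and $V$ are bounded functions of the i.i.d. family $(\varepsilon_u)_{u\in\mathbb Z^d}$, then*
$$|\operatorname{Cov}(U,V)|\le\sum_u\|U-U^{(u)}\|_2\,\|V-V^{(u)}\|_2 .$$

*Proof.* Enumerate $\mathbb Z^d$ as $u_1,u_2,\dots$, and let $\mathcal F_i=\sigma(\varepsilon_{u_1},\dots,\varepsilon_{u_i})$, with $\mathcal F_0$ trivial. The martingale differences $\Delta_iU=\mathbb E[U|\mathcal F_i]-\mathbb E[U|\mathcal F_{i-1}]$ satisfy $\Delta_iU=\mathbb E[U-U^{(u_i)}|\mathcal F_i]$. By orthogonality, $\operatorname{Cov}(U,V)=\sum_i\mathbb E[\Delta_iU\,\Delta_iV]$. Apply the Cauchy–Schwarz inequality to each term. □

We also use Davydov's inequality ([3]; see also [16]). If $2<p\le\infty$, and $U,V\in\mathbb L^p$ are measurable for two $\sigma$-algebras with strong mixing coefficient $\alpha$, then
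$$|\operatorname{Cov}(U,V)|\le C\alpha^{1-2/p}\|U\|_p\|V\|_p\tag{3.4}$$
for an absolute constant $C$. The complex case follows by taking real and imaginary parts.

Lastly, since the sites are distinct and $2y_jy_l\le y_j^2+y_l^2$, every even function $\Gamma\ge0$ on $\mathbb Z^d$ satisfies
$$\sum_{l<j\le n}y_jy_l\,\Gamma(s_j-s_l)\le\sum_{j\le n}y_j^2\,\sum_{k}\Gamma(k).\tag{3.5}$$

## 4. Proof of the main result

*Proof of Theorem 1.*

**Step 1: comparison with independent summands.** Let $\theta'=\min(\theta,1)$. Lemma 1 gives $\max_ja_j\to0$. Hence, by Lemmas 1 and 2 and Toeplitz's lemma,
$$\sum_j\operatorname{Var}\xi_j=\sum_ja_j^2\,\frac{\operatorname{Var}V_j}{v_j}\to\sigma^2,\qquad \sum_j\mathbb E|\xi_j|^{2+\theta'}\lesssim(nv_n)^{-\theta'/2}\to0.\tag{4.1}$$
So (2.1) would hold if the $\xi_j$ were independent, by Lyapunov's theorem (or by Chebyshev's inequality if $\sigma=0$).

Fix $t\in\mathbb R$, on which constants may now depend, and set $Z_j=\mathbb E[e^{\mathrm it\xi_j}\mid X]$. This is a function of $X_{s_j}$ alone, and
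$$|Z_j|\le1,\qquad |Z_j-1|\le|t|\,\mathbb E[|\xi_j|\mid X].$$
The $\xi_j$ are conditionally independent given $X$, so their sum has characteristic function $\mathbb E\prod_jZ_j$. For independent copies it would be $\prod_j\mathbb EZ_j$. Centring multiplies both by the same factor of modulus one. It therefore suffices to show that
$$D_n:=\Big|\mathbb E\prod_{j\le n}Z_j-\prod_{j\le n}\mathbb EZ_j\Big|\to0 .$$
The difference telescopes as $\sum_j\operatorname{Cov}\big(Z_j,\prod_{l<j}Z_l\big)\prod_{l>j}\mathbb EZ_l$, whence
$$D_n\le\sum_{j\le n}\Big|\operatorname{Cov}\Big(Z_j,\prod_{l<j}Z_l\Big)\Big|.\tag{4.2}$$

**Step 2: near sites.** Fix $\omega>0$ and define the real number $m=m_n$ by
$$m^d=\omega v_n^{-\kappa}.$$
Then $m\to\infty$, and we take $n$ so large that $m\ge1$. Given $j$, call $l<j$ *near* if $|s_j-s_l|\le m$ and *far* otherwise. Let $F_j=\prod_{l\text{ far}}Z_l$. We have
$$\Big|\prod_{l<j}Z_l-F_j\Big|\le\sum_{l\text{ near}}|Z_l-1|,\qquad |Z_j-\mathbb EZ_j|\le|Z_j-1|+\mathbb E|Z_j-1| .$$
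By conditional independence, replacing each $\prod_{l<j}Z_l$ by $F_j$ in (4.2) causes a total error of at most
$$t^2\sum_j\sum_{l\text{ near}}\big(\mathbb E|\xi_j\xi_l|+\mathbb E|\xi_j|\,\mathbb E|\xi_l|\big)\lesssim\sum_j\sum_{l\text{ near}}a_ja_l(v_jv_l)^{\nu/2}\lesssim m^d\sum_ja_j^2v_j^\nu\lesssim\omega .$$
Here we used (3.2), (3.5) and Lemma 1, and the constants do not depend on $\omega$. As $\omega$ is arbitrary, it remains to prove, for fixed $\omega$, that
$$T_n:=\sum_{j\le n}|\operatorname{Cov}(Z_j,F_j)|\to0 .$$

**Step 3: far sites under (H2)(i).** Fix $j$ and list the far indices as $l_1,l_2,\dots$ in nonincreasing order of distance from $s_j$. Then
$$F_j-1=\sum_i(Z_{l_i}-1)Z_{l_1}\cdots Z_{l_{i-1}} .$$
The $i$th term involves only sites at distance at least $|s_j-s_{l_i}|$ from $s_j$, and its modulus is at most $|Z_{l_i}-1|$. By (3.1), $\|Z_l-1\|_p\lesssim a_lv_n^{-\nu/2}$ for every $l\le n$. Apply (3.4) to $Z_j-1$ and each term of the sum, and then use (3.5):
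$$T_n\lesssim v_n^{-\nu}\sum_j\sum_{l\text{ far}}a_ja_l\,\alpha(|s_j-s_l|)^\nu\lesssim v_n^{-\nu}\sum_{|k|>m}\alpha(|k|)^\nu\le\omega^{-\nu/\kappa}\sum_{|k|>m}|k|^{d\nu/\kappa}\alpha(|k|)^\nu\to0 .$$

**Step 4: far sites under (H2)(ii).** Only the joint law of $X$ and $\eta$ matters, so we may take $\eta$ independent of $\varepsilon$ and of its copy. Let $V_j^{(u)}$ be formed from $X_{s_j}^{(u)}$ and the same $\eta_{s_j}$. Then $\|Z_j-Z_j^{(u)}\|_2\le|t|c_j\|V_j-V_j^{(u)}\|_2$.

We bound the last norm in two ways. By (3.1), it is $\lesssim v_j^{1/2}$. On the other hand, put $\delta=\delta_{s_j-u}=\|X_{s_j}-X_{s_j}^{(u)}\|_2$. Hölder's inequality with $1/2=1/p+\nu/2$ and (H4)(iii) give
$$\|V_j-V_j^{(u)}\|_2\lesssim\|\Phi(Y_0)\|_p\,\big\|K_j(X_{s_j})-K_j(X_{s_j}^{(u)})\big\|_{2/\nu}+\delta\lesssim(\delta/h_j)^\nu .$$
The last step holds because $K$ is bounded and Lipschitz, $2/\nu\ge2$, and both $\delta$ and $h_j$ are bounded. Since $v_j^{-1/2}h_j^{-\nu}\le v_n^{-\lambda}$, the two bounds combine into
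$$\|Z_j-Z_j^{(u)}\|_2\lesssim a_jb_{s_j-u},\qquad b_k:=\min\big(1,\ v_n^{-\lambda}\delta_k^\nu\big).$$

Now $|F_j-F_j^{(u)}|\le\sum_{l\text{ far}}|Z_l-Z_l^{(u)}|$. Lemma 3 and (3.5) thus yield
$$T_n\lesssim\sum_j\sum_{l\text{ far}}a_ja_l\sum_ub_{s_j-u}b_{s_l-u}\lesssim\sum_{|k-k'|>m}b_kb_{k'}\le2\sum_kb_k\sum_{|k|>m/2}b_k .$$
By (H2)(ii) and the identity $v_n^{-\lambda}=(m^d/\omega)^{\lambda/\kappa}$,
$$\sum_{|k|>m/2}b_k\le v_n^{-\lambda}\sum_{|k|>m/2}\delta_k^\nu=v_n^{-\lambda}\,o\big(m^{-d(1+\lambda/\kappa)}\big)=o(m^{-d}).$$
Since $b_k\le1$, it follows also that $\sum_kb_k=O(m^d)$. Hence $T_n\to0$, which proves the theorem. □

## 5. Appendix

*Proof of Proposition 1.* Put $\varsigma^2=\max(q(x)-r(x)^2,0)$. Replace $\Phi(Y_k)$ by $r(X_k)+\varsigma\zeta_k$, where the $\zeta_k$ are i.i.d. symmetric signs independent of $X$, and mark the objects of the new model with a tilde. By Jensen's inequality, the new responses satisfy the moment conditions of (H2), and they are bounded if $\Phi$ is. They satisfy (H4)(iii), and $\tilde q=r^2+\varsigma^2$ is continuous. So Theorem 1 applies to the new model.

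The function $(q-\tilde q)f$ is continuous at $x$ and vanishes there. This is clear if $f(x)=0$. If $f(x)>0$, then $q\ge r^2$ almost everywhere near $x$, so $\tilde q(x)=q(x)$. In particular $\tilde\sigma^2=\sigma^2$.

Since $\mathbb E[\xi_j|X]=\mathbb E[\tilde\xi_j|X]$, the two centrings agree, and Taylor's formula gives
$$\sum_j\mathbb E|Z_j-\tilde Z_j|\lesssim\sum_ja_j^2\,v_j^{-1}\mathbb E\big[|q-\tilde q|(X_0)K_j(X_0)^2\big]+\sum_j\mathbb E\big[|\xi_j|^{2+\theta'}+|\tilde\xi_j|^{2+\theta'}\big].$$
The first sum tends to zero by Toeplitz's lemma and the splitting (3.3), with $|q-\tilde q|$ in place of $q$. The second tends to zero by (4.1). Therefore $\mathbb E\prod_jZ_j-\mathbb E\prod_j\tilde Z_j\to0$, and $S_n$ has the same limit law as $\tilde S_n$. □

*Proof of Proposition 2.* In all three examples we take $d=1$, $s_k=k$, $w_k=1$, $v_k=k^{-1/3}$, $\tau=1$, $x=0$ and $\Phi(y)=\max(-1,\min(y,1))$. Then (H1) holds, as does the bandwidth condition of [9], which reads $nv_n^2\to\infty$.

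The other printed assumptions of [9] that go beyond ours are as follows:

- $q$ is continuous everywhere, and $f_\Phi=rf$ has bounded second derivatives;
- $K$ is centred, has a finite second moment, and $\|u\|K(u)\to0$ at infinity;
- $\sum_kw_k=\infty$, and the $\eta_k$ are centred square integrable vectors of $\mathbb R^N$.

When $N=1$ we use $K(u)=\frac13\min(1,(2-|u|)^+)$. In the first two examples the $X_k$ are i.i.d. and $Y_k=g(X_k)\zeta_k$, where $0\le g\le1$ is Lipschitz and the $\zeta_k$ are independent symmetric signs. Thus $f_\Phi=0$ and $q=g^2$.

*Without (H4)(i).* Take $N=1$, $f=\mathbb 1_{[0,1]}$ and $g=1$. Then $v_j^{-1}\operatorname{Var}V_j\to\frac12\int K^2$, and Lyapunov's theorem gives the limit $\mathcal N(0,\sigma^2/2)$, with $\sigma^2>0$.

*Without (H4)(ii).* Take $N=14$, write $u=(u_1,u')$, and let $K(u)$ be proportional to $\big((1+u_1^2)^{-1}-\|u'\|\big)^+$. Let $e$ be the first unit vector. Let $f(y)$ be proportional to $\|y-e\|^{-13}$ on $\{\|y-e\|\le1/2\}$ and zero elsewhere, and let $g(y)=\min(\|y-e\|,1)$. Since $g^{13}f$ is bounded, (H2) holds with $\theta=11$.

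The variable $\|X_0-e\|$ is uniform on $[0,1/2]$, and $K_j(y)\gtrsim h_j^2$ when $\|y-e\|\le h_j^3/8$. Hence $\mathbb EV_j^2\gtrsim h_j^{13}$, so $v_j^{-1}\operatorname{Var}V_j\to\infty$ and $\operatorname{Var}S_n\to\infty$. The summands are independent and uniformly bounded, so $S_n/\sqrt{\operatorname{Var}S_n}$ is asymptotically standard normal. Thus $(S_n)$ is not tight.

*Without (H4)(iii).* We take $N=1$ and hide long memory in the fine digits of $X_k$. For $j\ge0$ and $k\in\mathbb Z$, let the $\chi_k^j$ be independent standard normal variables, and put
$$B_k^j=\operatorname{sign}\big(\chi^j_k+\dots+\chi^j_{k-L_j}\big).$$
Choose $L_j$ so large that $\mathbb P(B^j_1=\dots=B^j_{8^j}=1)\ge1/4$. This is possible because the probability tends to $1/2$ as $L_j\to\infty$.

Cut $I_j=\{2^{-j-1}<|u|\le2^{-j}\}$ into intervals, called cells, of length at most $e^{-L_j}$. Cut each cell $C$ into two intervals $C^\pm$ of relative lengths $(1\pm\pi_j)/2$, where $\pi_j=1/(j+2)$. Let $I_j^\pm$ be the union of the intervals $C^\pm$ in $I_j$. Take i.i.d. variables $U_k$, uniform on $[-1,1]$ and independent of $\chi$. If $U_k$ lies in a cell $C\subset I_j$, let $X_k$ be its image under the increasing affine map from $C$ onto $C^+$ or $C^-$, according to the sign $B_k^j$.

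This field has the form (1.1), after coding $(U_k,(\chi_k^j)_j)$ by a single real variable $\varepsilon_k$. For $k\ne0$, resampling $\varepsilon_0$ leaves $X_k$ in its cell, and can move it only if that cell has $L_j\ge|k|$. So $\delta_k\le e^{-|k|}$.

The density $f$ equals $1/(2(1\pm\pi_j))$ on $I_j^\pm$. It is bounded, and it is continuous at $0$ with $f(0)=1/2$. Given the whole family $B$, the $X_k$ are independent, with density $(1\pm B_k^j)f\le2$ on $I_j^\pm$. Hence $f_{0,k}\le4$.

Let $0\le\phi\le1$ be smooth, supported in $]-1,1[$ and equal to $1$ on $[-1/2,1/2]$. Put $r=\phi/(4f)\le3/4$ on $[-1,1]$ and $r=0$ elsewhere. Let $Y_k=\operatorname{sign}(r(X_k)-\eta_k)$, with $\eta_k$ uniform on $[-1,1]$. Then $q=1$ and $f_\Phi=\phi/4$. All the printed assumptions of [9] therefore hold, as do (H4)(i) and (H4)(ii). Moreover,
$$\mathbb E[S_n\mid B]=\sum_{j\ge0}Q_{n,j},\qquad Q_{n,j}=\frac14\sum_{k\le n}c_kB_k^j\Big(\int_{I_j^+}\phi K_k-\int_{I_j^-}\phi K_k\Big),$$
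and the variables $Q_{n,j}$, $j\ge0$, are independent and symmetric.

Take $n=8^j$ with $j\ge1$. Then $\phi K_k=1/3$ on $I_j$ for all $k\le n$, and $\sum_kc_k\ge\frac34 4^j$. So $Q_{n,j}\ge\pi_j2^j/16$ with probability at least $1/4$. By independence and symmetry,
$$\mathbb P\big(\mathbb E[S_n\mid B]\ge\pi_j2^j/16\big)\ge1/8 .$$
On the other hand, $\mathbb E\operatorname{Var}(S_n\mid B)\le\sum_k\mathbb E\xi_k^2\lesssim1$. Since $\pi_j2^j\to\infty$, the sequence $(S_n)$ is not tight. □
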